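\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dv}{div}

\title{The Minimax Regret of Online Learning with a Private State}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Privacy amplification by iteration treats a learning algorithm as a chain of Markov kernels, one per record, whose last state is revealed. Sordello et al.\ asked how to schedule the noise of projected noisy stochastic gradient descent (PNSGD) when data arrive online, so that any state may be the last. We determine what can be learned by \emph{any} chain whose state is $(\epsilon,\delta)$-differentially private at every time. For $n$ Lipschitz convex losses in dimension $d$, the minimax regret is
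\[
\min\Big\{n,\ d^{1/4}\sqrt{n/\epsilon},\ \sqrt n+d/\epsilon\Big\}
\]
up to logarithmic factors, for all $n$ and $d$. In particular, the regret of tree aggregation is optimal when $\epsilon n\le d^{3/2}$, and it can be improved beyond that point. The lower bound rests on the fact that a private state cannot notice a point shared by all the records, if each record hides it among decoys. The same fact shows that shuffling is necessary for empirical risk minimization in this model: an unshuffled stream requires exponentially many records in $d$, while shuffled PNSGD requires nearly linearly many.
\end{abstract}

\section{Introduction}

Privacy amplification by iteration \cite{FMTT,ADC} gives guarantees for algorithms that hide their intermediate updates. Sordello, Bu and Dong \cite{SBD} studied it for shuffled datasets and for online streams. For streams, they gave decaying noise schedules under which the privacy bound of a fixed record $i$ converges as more data arrive. The limiting value of $\delta$ tends to one as $i$ grows, so their bound does not protect late records, and the accuracy of the learner is not analyzed. This leaves open how well an online algorithm can learn if it must protect \emph{every} record \emph{whenever} it is stopped. We answer this question for all noise schedules and update rules at once.

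We first fix the definitions. The hockey-stick divergence is $E_\gamma(\mu\|\nu)=\sup_A[\mu(A)-\gamma\nu(A)]$. A mechanism is $(\epsilon,\delta)$-differentially private (DP) if its output laws on any two inputs differing in one record satisfy $E_{e^\epsilon}\le\delta$. Throughout, $0<\epsilon\le1$, $\delta\le1/2$ and $n\ge2$. The letters $c,C$ denote positive absolute constants, and $\|\cdot\|$ is the Euclidean or operator norm.

Let $\K$ be the unit ball of $\R^d$. We identify a record with its loss, a convex $1$-Lipschitz function on $\K$. Other radii and Lipschitz constants follow by scaling. An \emph{online learner} is a sequence of Markov kernels $K_t$ on a standard Borel state space, started from a random state $S_0$:
\[
\boxed{\quad w_t=w_t(S_{t-1})\in\K,\qquad S_t\sim K_t(\,\cdot\mid S_{t-1},f_t).\quad}
\]
It is \emph{$(\epsilon,\delta)$-state-private} if $(f_1,\dots,f_t)\mapsto S_t$ is $(\epsilon,\delta)$-DP for each $t$. Nothing is required of the joint law of two states, and memory and computation are unlimited. Online PNSGD,
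\begin{equation}\label{eq:pnsgd}
w_{t+1}=\Pi_\K\big(w_t-\eta_t(\nabla f_t(w_t)+Z_t)\big),
\end{equation}
is the learner whose state is its current iterate. For a sequence of losses fixed in advance, the regret is
\[
\E\sum_{t=1}^n f_t(w_t)-\min_{u\in\K}\sum_{t=1}^n f_t(u).
\]
We write $\Reg^*(n,d,\epsilon,\delta)$ for the infimum of the worst-case regret over state-private learners.

\begin{theorem}\label{thm:main}
For all $n$ and $d$ and all $0<\delta\le n^{-2}$,
\[
\Reg^*(n,d,\epsilon,\delta)=\widetilde\Theta\Big(\min\Big\{n,\ d^{1/4}\sqrt{n/\epsilon},\ \sqrt n+d/\epsilon\Big\}\Big),
\]
where $\widetilde\Theta$ hides powers of $\log(n/\delta)$. If $\delta=0$ and $\epsilon n\le d^2$, the minimax regret is $\min\{n,\sqrt{dn/\epsilon}\}$ up to powers of $\log n$.
\end{theorem}

Section \ref{sec:shuffle} proves the hiding lemma behind the lower bounds and uses it to show that shuffling is necessary. Section \ref{sec:lower} proves the lower bounds in Theorem \ref{thm:main}, and Section \ref{sec:upper} gives the matching learners.

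\section{Related Work}

The analyses of hidden updates in \cite{FMTT,ADC,SBD,AT,BSA} bound the privacy loss of particular gradient methods. When the horizon is known and only the final state must be private, such methods attain the optimal rate for smooth stochastic convex optimization \cite{FKT}. State privacy is implied by pan-privacy \cite{DNPRY,AJM}, which protects one state jointly with the output, so our lower bounds hold in that model too.

Tree aggregation \cite{DNPR,CSS} gives regret $\widetilde O(d^{1/4}\sqrt{n/\epsilon})$, or $\widetilde O(\sqrt{dn/\epsilon})$ when $\delta=0$ \cite{TS,Kai}. For linear losses the cost of privacy is only additive \cite{AS}, so it was unclear whether these products were necessary. The best published lower bound we know for approximate state privacy is $\Omega(\min\{n,\sqrt n+\sqrt d/\epsilon\})$, inherited from offline optimization \cite{BST}. Asi et al.\ \cite{AKLT} obtain regret $\widetilde O(\sqrt n+\sqrt d\,n^{1/3}\epsilon^{-2/3})$ with an algorithm that keeps the raw losses in memory. For i.i.d.\ data, Cheu et al.\ \cite{CJMP} obtain excess risk $\widetilde O(n^{-1/2}+(\sqrt d/\epsilon n)^{2/3})$ under pan-privacy. Theorem \ref{thm:main} shows that this rate is unattainable as an average regret in arbitrary order.

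Several of our tools come from earlier work. The hybrid argument over intermediate states is due to Cheu and Ullman \cite{CU}. Lemma \ref{lem:delay} is a form of the fingerprinting method \cite{BUV,DSSUV}, and the division into blocks follows lower bounds for delayed feedback \cite{WO}. The closest relative of Theorem \ref{thm:erm} is the exponential lower bound of Dagan and Feldman \cite{DF} for noninteractive local protocols. Our second learner borrows smoothed Hessians and restarts from bandit convex optimization \cite{BLE,LG,Fok}, and eigenvalue thresholding from private preconditioning \cite{KLSU}.

\section{Shuffled and Unshuffled Streams}\label{sec:shuffle}

Let $\mu$ be a distribution with finite support $\mathcal Y$. A \emph{null list} consists of $N$ independent draws from $\mu$. A list \emph{planted with} $u\in\mathcal Y$ is a null list in which one uniformly chosen entry is overwritten by $u$. Two lists planted with the same point typically reveal it through their intersection. A private state, however, can barely tell a planted list from a null one.

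\begin{lemma}\label{lem:hide}
Let $M$ be a mechanism with $E_{e^\epsilon}(M(y)\|M(y'))\le\delta$ for all $y,y'\in\mathcal Y^N$. Let $\nu$ be its output law on a null list and $\nu_u$ its output law on a list planted with $u$. If $U\sim\mu'$, where $\mu'\ll\mu$ and $\E_\mu(d\mu'/d\mu)^2\le\Gamma$, then
\[
\E\,\TV(\nu_U,\nu)\le\delta+e^\epsilon\sqrt{\Gamma/N}.
\]
\end{lemma}

\begin{proof}
Fix a list $y^\circ$ and put $\lambda=M(y^\circ)$. By assumption $M(y)=\varphi(\cdot,y)\lambda+r_y$, where $0\le\varphi\le e^\epsilon$ and $r_y$ is a nonnegative measure of mass at most $\delta$. For a null list $Y$, define
\[
\varphi_j(s,u)=\E[\varphi(s,Y)\mid Y_j=u]-\E\varphi(s,Y),\qquad \psi=\frac1N\sum_{j=1}^N\varphi_j.
\]
By independence, the variables $\varphi_j(s,Y_j)$ are projections of $\varphi(s,Y)$ onto mutually orthogonal subspaces. Hence $\sum_j\E_\mu\varphi_j(s,\cdot)^2\le e^{2\epsilon}$, and $\E_\mu\psi(s,\cdot)^2\le e^{2\epsilon}/N$. The Cauchy--Schwarz inequality gives $\E|\psi(s,U)|\le e^\epsilon\sqrt{\Gamma/N}$. Finally, $\TV(\nu_u,\nu)\le\delta+\int|\psi(s,u)|\,d\lambda(s)$.
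\end{proof}

Our first application concerns the empirical risk $F=\frac1n\sum_t f_t$.

\begin{theorem}\label{thm:erm}
Consider convex losses that are $1$-Lipschitz on $\K$ and have $1$-Lipschitz gradients on $\R^d$. Let $0<\delta\le n^{-2}$.
\begin{enumerate}
\item[(a)] Let $n\ge2000$ be even and $d\ge2400\log n$. For every state-private learner there is a stream on which its final decision satisfies $\E F(w_{n+1})-\min_\K F\ge10^{-3}$.
\item[(b)] PNSGD with iterate averaging can be tuned to be state-private and to have expected excess empirical risk $O(\sqrt{d\log(1/\delta)}/(\epsilon\sqrt n))$ on every uniformly shuffled dataset.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Let $V,W$ be independent and uniform on $\{\pm d^{-1/2}\}^d$. Put $U=(V+W)/2$, let $\mu$ be its law, and take $N=n^6$ and $\lambda=1/50$. The first $n/2$ losses are $\frac14\dist(w,\conv Y_t)^2$, where the lists $Y_t$ are independently planted with $U$. The remaining losses equal $-\lambda\ip Vw$. Then $2\E F(U)=-\lambda/2$.

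Write $w=w_{n+1}$. Replace the planted lists by null lists one at a time, starting from the first. When list $h$ is replaced, all earlier records are independent of $(V,W)$. Apply Lemma \ref{lem:hide} with $\Gamma=1$ to the map from list $h$ to $S_h$, averaged over the earlier records. It shows that the law of $(V,W,S_h)$ moves by at most $2/n^2$ in total variation. By post-processing, so does the law of $(V,W,w)$. When all lists are null, $w$ is independent of $W$. Thus $\E\ip Ww\le4/n$ in the original stream.

Let $Y'$ be one more list planted with $U$, and put $D=\E\dist(w,\conv Y')$. The vector $a=(V-W)/2$ has norm at most one and is orthogonal to $U$. Given $a$, its inner product with each other entry of $Y'$ is sub-Gaussian with variance proxy $1/(2d)$. Therefore $D\ge\E\ip aw-\sqrt{(\log N)/d}$, which gives
\[
\E\ip Vw\le2D+\tfrac1{10}+\tfrac4n .
\]
For $t\le n/2$, exchanging $Y_t$ with $Y'$ and using the privacy of $w$ gives $D^2/4\le e^\epsilon\E f_t(w)+\delta$. Hence
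\[
2\E F(w)\ge\frac{D^2}{12}-2\lambda D-\frac\lambda{10}-\frac2n\ge-0.34\lambda-\frac2n .
\]
So $\E[F(w)-F(U)]\ge0.08\lambda-1/n\ge10^{-3}$, and some realization of the stream is at least this hard.

(b) This is a standard stability argument, as in \cite{NJN}. Run \eqref{eq:pnsgd} from $0$ with $Z_t\sim N(0,\sigma^2I)$, $\sigma=6\sqrt{\log(1/\delta)}/\epsilon$ and $\eta=1/(\sigma\sqrt{dn})$. The whole trajectory is private by the Gaussian mechanism. Let $\pi$ be the shuffle. Since the updates are nonexpansive, exchanging positions $i<t$ and $t$ moves $w_t$ by at most $2\eta$. Exchanging $t$ with a later position does not move it. Thus $\E F(w_t)\le\E f_{\pi(t)}(w_t)+2\eta$. By the usual bound for projected gradient descent, the average iterate has excess risk at most $\frac1{2\eta n}+\frac\eta2(1+d\sigma^2)+2\eta$.
\end{proof}

\section{Online Lower Bound for Arbitrary Kernels}\label{sec:lower}

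We now turn to regret. The first step is to quantify how slowly a private learner responds to a new direction. For $p\in[-1,1]^d$, let $\mathrm{Rad}(p)$ be the product distribution on $\{\pm1\}^d$ with mean $p$. The following lemma is proved in Appendix \ref{app:delay}.

\begin{lemma}\label{lem:delay}
Let $p$ be uniform on $[-1,1]^d$, and given $p$ let $z_1,\dots,z_j$ be i.i.d.\ $\mathrm{Rad}(p)$. If $X$ is an $(\epsilon,\delta)$-DP function of $z_1,\dots,z_j$ with $\|X\|\le D$, then
\[
\E\ip pX\le j\epsilon\,\E\|X\|+2j\delta D\sqrt d .
\]
If $\delta=0$, then also $\E\ip pX\le\sqrt{2j\epsilon}\,\E\|X\|$.
\end{lemma}

This delay alone does not force large regret, because the learner can profit from a weak estimate by taking a long step along it. We therefore charge the learner its distance to the convex hull of a list. The comparator is planted in every list and pays nothing. The learner cannot find it, and effectively pays its distance to a small ball.

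\begin{theorem}\label{thm:lower}
Let $B=\sqrt d/\epsilon$ if $0<\delta\le n^{-2}$, and $B=d/\epsilon$ if $\delta=0$. Then
\[
\Reg^*(n,d,\epsilon,\delta)\ge c\min\Big\{n,\ \sqrt{Bn},\ \sqrt n+B\sqrt{d/\log n}\Big\}.
\]
\end{theorem}

\begin{proof}
Linear losses with independent random signs give $\Reg^*\ge\sqrt{n/2}$, so we may assume $n\ge10^6$. Set
\[
\kappa=\tfrac1{100},\qquad b=\min\{n,\lceil\kappa^2B/2\rceil\},\qquad m=\max\big\{1,\min\{\lfloor n/b\rfloor,\lfloor d/\log n\rfloor\}\big\}.
\]
Since $b\sqrt m\ge c\min\{n,\sqrt{Bn},B\sqrt{d/\log n}\}$, it suffices to give a random stream with expected regret at least $b\sqrt m/100$.

\emph{The stream.} Draw $p_1,\dots,p_{2m}$ independently and uniformly from $[-1,1]^d$, and draw $v_k\sim\mathrm{Rad}(p_k)$. The $v_k$ are independent uniform sign vectors. Put
\[
\gamma=\frac1{2\sqrt{md}},\qquad U=\gamma\sum_{k=1}^{2m}v_k,\qquad c_k=\gamma\sum_{j<k}v_j,\qquad N=\lceil n^6e^{d/m}\rceil .
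\]
Let $\mu_k$ be the law of $U$ given $v_1,\dots,v_{k-1}$. The stream has $m$ blocks of $b$ records, followed by zero losses. For each $t$ in block $k$, independently draw $z_t\sim\mathrm{Rad}(p_k)$ and a list $Y_t$ from $\mu_k$ planted with $U$. The loss is
\[
f_t(w)=\frac12\dist(w,\conv Y_t)-\frac{\ip{z_t}w}{2\sqrt d},
\]
which is convex and $1$-Lipschitz. From now on $t\le mb$.

\emph{The comparator.} We have $\E\ip{z_t}{v_k}=d/3$, so $\E f_t(U)=-1/(12\sqrt m)$. If $m=1$, then $U\in\K$. Otherwise $d\ge3m$. The variable $\|U\|^2$ has mean $1/2$ and variance at most $1/(2d)$, and $(\|U\|-1)_+\le\frac14(\|U\|^2-\frac12)^2$. Thus $\E\dist(U,\K)\le1/(8d)$. In both cases,
\begin{equation}\label{eq:comp}
\E f_t(\Pi_\K U)\le-\frac1{24\sqrt m}.
\end{equation}

\emph{Removing the planted point.} Let $\Theta$ collect all the $p_k$, $v_k$ and $z_t$. In \emph{world $h$}, the first $h$ lists are null and the others are planted. The true stream is world $0$.

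Compare worlds $h-1$ and $h$, with $h$ in block $k$. Condition on $(p_j,v_j)_{j\le k}$ and $(z_i)_{i\le h}$. In both worlds the first $h-1$ records are then independent of the rest of $\Theta$. Averaging over these records, the map from list $h$ to $S_h$ satisfies the hypothesis of Lemma \ref{lem:hide}. Take $\mu=\mu_k$ and $\mu'=\mu_{k+1}$, which is the conditional law of $U$.

To compute $\Gamma$, let $\Sigma$ be a sum of $q=2m-k+1$ uniform signs. Conditioning on the first sign being $a$ multiplies the law of $\Sigma$ by $1+a\Sigma/q$, whose second moment is $1+1/q$. Hence $\Gamma=(1+1/q)^d\le e^{d/m}$.

The laws of $(\Theta,S_h)$ in the two worlds are therefore within $\delta+e/n^3\le2/n^2$ in total variation. Given $\Theta$, the later transitions are the same in both. Summing over $h<t$, the laws of $(\Theta,S_{t-1},f_t)$ in worlds $0$ and $t-1$ are within $2/n$. The loss $f_t$ has the same law in these worlds, and $|f_t(w_t)-f_t(0)|\le1$. Writing $\E'$ for expectation in world $t-1$, we obtain
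\begin{equation}\label{eq:hybrid}
\E f_t(w_t)\ge\E'f_t(w_t)-4/n .
\end{equation}

\emph{The loss of the learner.} Work in world $t-1$, with $t$ in block $k$. Put $X=w_t-c_k$ and $D_t=\E'\dist(w_t,\conv Y_t)$. We claim that
\begin{equation}\label{eq:free}
\E'\|X\|\le D_t+4/\sqrt m .
\end{equation}
For $m=1$ this holds because $c_1=0$. For $m\ge2$ we have $\log N\le8d/m$. Let $a=X/\|X\|$, with $a=0$ if $X=0$. Then
\[
\dist(w_t,\conv Y_t)\ge\|X\|-\max_{y\in Y_t}\ip a{y-c_k}.
\]
For each unplanted entry, $y-c_k$ is $\gamma$ times a sum of at most $2m$ uniform sign vectors independent of $X$. The same holds for $U-c_k-\gamma v_k$, since the earlier lists are null. The inner products of these $N$ vectors with $a$ are sub-Gaussian with variance proxy $1/(2d)$. The expected maximum above is thus at most $\gamma\sqrt d+\sqrt{(\log N)/d}\le4/\sqrt m$, proving \eqref{eq:free}.

Next, $\E'\ip{z_t}{w_t}=\E'\ip{p_k}X$, because $p_k$ is centered and independent of $c_k$. Condition on $c_k$, the earlier blocks, and the null lists of block $k$. These are independent of $p_k$. Then $X$ is a private function of at most $b-1\le\kappa^2B/2$ samples from $\mathrm{Rad}(p_k)$, and $\|X\|\le2\sqrt m$. For either value of $B$, Lemma \ref{lem:delay} gives
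\[
\E'\ip{z_t}{w_t}/\sqrt d\le\kappa\,\E'\|X\|+4/n .
\]
Together with \eqref{eq:hybrid} and \eqref{eq:free}, this yields
\[
\E f_t(w_t)\ge\frac{1-\kappa}2D_t-\frac{2\kappa}{\sqrt m}-\frac6n\ge-\frac1{50\sqrt m}-\frac6n .
\]
By \eqref{eq:comp} and $m\le n$, each of the $mb$ rounds contributes at least $1/(100\sqrt m)$ to the expected regret.
\end{proof}

The losses need not be nonsmooth. Replacing the distance by its Moreau envelope with smoothness $50\sqrt m$ lowers each loss by at most $1/(200\sqrt m)$, and the proof goes through with half the final constant.

\section{Online Results for Correlated Noises}\label{sec:upper}

Following \cite{DNPR}, our learners keep their data in \emph{registers}. A register is opened with noise already in it, accumulates statistics of the arriving records, and is eventually closed. The learner reads closed registers only, and its state is the collection of registers.

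To analyze a state, list the closed registers in order of closing, followed by the open ones. Given its predecessors, each register is a fixed sum plus noise that has influenced none of them. For fixed values of the list, replacing one record shifts these sums by vectors $\Delta_1,\Delta_2,\dots$

\begin{lemma}\label{lem:reg}
If the noise has density proportional to $e^{-\|x\|/v}$ and always $\sum_j\|\Delta_j\|\le\epsilon v$, the learner is $(\epsilon,0)$-state-private. If the noise is $N(0,\sigma^2I)$, always $\sum_j\|\Delta_j\|^2\le\Delta^2$, and $\sigma=3\Delta\sqrt{\log(1/\delta)}/\epsilon$, it is $(\epsilon,\delta)$-state-private. Each register may be expressed in coordinates determined by its predecessors.
\end{lemma}

\begin{proof}
In the first case the log-likelihood ratio is at most $\epsilon$. In the second it is at most $\Delta^2/(2\sigma^2)$ plus a martingale with conditionally Gaussian increments and total conditional variance at most $\Delta^2/\sigma^2$. By the Chernoff bound it exceeds $\epsilon$ with probability at most $\delta$.
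\end{proof}

Thus Theorem \ref{thm:lower} applies to any method that uses each record on arrival through such noisy sums, whatever statistics, momentum or preconditioning it employs.

Let $\ell=\lfloor\log_2n\rfloor+1$. A \emph{counter} has one register for each dyadic block $(i2^j,(i+1)2^j]$, $0\le j<\ell$, with time measured from the start of the counter. Each record enters $\ell$ registers. The \emph{noisy total} after $t$ steps is the sum of the at most $\ell$ closed registers in the binary decomposition of $(0,t]$.

\subsection{Laplace Noise}

The first learner is that of \cite{TS,Kai}. Feed subgradients $g_t\in\partial f_t(w_t)$ with $\|g_t\|\le1$ to a counter, and play $w_{t+1}=\Pi_\K(-\eta\widehat G_t)$, where $\widehat G_t$ is the noisy total. The points $\Pi_\K(-\eta\sum_{i<t}g_i)$ have regret at most $1/(2\eta)+\eta n$ on the linear losses $\ip{g_t}\cdot$. If the noise in each total has expected norm at most $\nu$, it adds at most $\eta n\nu$. Tuning $\eta$ gives regret
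\begin{equation}\label{eq:ftrl}
O\big(\sqrt{n(1+\nu)}\big).
\end{equation}
For $\delta=0$, take $v=2\ell/\epsilon$ in Lemma \ref{lem:reg}, so that $\nu\le2d\ell^2/\epsilon$. Always playing $0$ has regret at most $n$. These two bounds and Theorem \ref{thm:lower} prove the second claim of Theorem \ref{thm:main}.

\subsection{Gaussian Noise}

With Gaussian noise, $\nu\le6\ell\sqrt{d\log(1/\delta)}/\epsilon$, and \eqref{eq:ftrl} becomes $\widetilde O(d^{1/4}\sqrt{n/\epsilon})$. The next result covers long streams and completes the proof of Theorem \ref{thm:main}.

\begin{theorem}\label{thm:upper}
For $\delta>0$ there is an $(\epsilon,\delta)$-state-private learner with regret
\[
O\Big(\sqrt n+\frac{d\,(\log n)^{9/2}\sqrt{\log(1/\delta)}}\epsilon\Big).
\]
Its state determines all its past decisions, so these may also be released.
\end{theorem}

The idea is that noise is harmful only in directions where the losses curve. The learner detects such directions privately and shortens its steps along them. If the shortened steps later become a handicap, it has already earned enough negative regret to restart.

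We first reduce to smooth unconstrained losses. Extend $f_t$ to a convex $1$-Lipschitz function on $\R^d$. Let $\tilde f_t$ be the Moreau envelope of $(f_t+\dist(\cdot,\K))/2$ with smoothness $n$. For $u\in\K$,
\[
f_t(\Pi_\K y)-f_t(u)\le2(\tilde f_t(y)-\tilde f_t(u))+1/n .
\]
We may therefore assume that $f_t$ is $1$-Lipschitz and $n$-smooth on $\R^d$, and allow decisions $y_t\in\R^d$.

Write $\hat x=(x,1)\in\R^{d+1}$ and $\|v\|_A^2=v^\top Av$. The learner maintains a matrix $Q\succeq I_{d+1}$, whose upper left $d\times d$ block is denoted by $\Lambda$. With $\zeta\sim N(0,I_d)$ and $P_t=[\,I_d,\,-y_t\,]$, define
\[
F_t(y)=\E f_t(y+\rho\Lambda^{-1/2}\zeta),\quad g_t=\nabla F_t(y_t),\quad H_t=\nabla^2F_t(y_t),\quad T_t=\rho P_t^\top H_tP_t .
\]
The parameters are
\begin{equation}\label{eq:param}
\sigma=\frac{729\sqrt{\ell\log(1/\delta)}}\epsilon,\quad \rho=\frac1{C_1d\ell^{7/2}},\quad R=\frac1\eta=\sqrt n+C_2\sigma d\ell^4,\quad \theta=880\,\ell^{3/2}R,
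\end{equation}
where first $C_1$ and then $C_2$ are chosen sufficiently large.

There are two counters. Gradient registers carry noise $N(0,\sigma^2I_d)$. Curvature registers carry noise $\sigma Q^{1/2}WQ^{1/2}$, where $W$ is standard Gaussian on the symmetric matrices with the Frobenius inner product. This covariance increases with $Q$. Whenever $Q$ grows, we add independent Gaussian noise to each open curvature register to bring it to the new covariance.

\begin{center}
\fbox{\begin{minipage}{0.93\linewidth}
An \emph{epoch} begins with $Q=I$, $y=0$, a new curvature counter and a new phase. A \emph{phase} begins with $y^\circ=y$ and a new gradient counter. In round $t$:
\begin{enumerate}
\item Play $y_t=y$. Add $g_t$ and $T_t$ to their counters.
\item Set $y=y^\circ-\eta\Lambda^{-1}\widehat G$, where $\widehat G$ is the noisy total of the gradient counter.
\item Close the curvature registers whose blocks end now, one at a time, shortest first. For one with value $\widehat T$, let $\Pi$ project onto the eigenspaces of $Q^{-1/2}\widehat TQ^{-1/2}$ with eigenvalues above $\theta$. If $\Pi\ne0$, make an \emph{update}: with $\Delta=Q^{1/2}\Pi Q^{1/2}$, set
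\[
y\leftarrow\arg\min_x\big\{\|x-y\|_\Lambda^2+\|\hat x\|_\Delta^2\big\},\qquad Q\leftarrow Q+\Delta,
\]
and begin a new phase.
\end{enumerate}
If $\|\hat y\|_Q>10$ after Step 2 or after an update, end the round and begin a new epoch. Open registers of a replaced counter are erased.
\end{minipage}}
\end{center}

The analysis of this learner is in Appendix \ref{app:upper}.

\section{Conclusion}

We have determined, up to logarithmic factors, the minimax regret of online convex learning when the state must be private at every time. The cost of privacy is multiplicative up to $n\approx d^{3/2}/\epsilon$ and additive afterwards, and no choice of noise schedule or update rule changes this. For empirical risk minimization in the same model, shuffling reduces the required number of records exponentially. The exact logarithmic factors remain open, as does the minimax regret for $\delta=0$ and $\epsilon n>d^2$.

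\appendix

\section{Proof of Lemma \ref{lem:delay}}\label{app:delay}

For a coordinate $l$, put $h(p)=\E[X_l\mid p]$. Differentiating the product law gives
\[
(1-p_l^2)\,\partial_lh(p)=\E\Big[X_l\sum_i(z_{il}-p_l)\,\Big|\,p\Big].
\]
Integrating by parts in $p_l$ and summing over $l$ yields $2\E\ip pX=\sum_i\E A_i$, where $A_i=\ip X{z_i-p}$.

Let $X'$ be the output when $z_i$ is resampled, and put $A_i'=\ip{X'}{z_i-p}$. Given $(p,X')$, this variable is centered with variance at most $\|X'\|^2$. Hence $\E(A_i')_+=\E(A_i')_-\le\frac12\E\|X\|$. Both $A_i$ and $A_i'$ are bounded by $2D\sqrt d$ in absolute value, so privacy gives
\[
\E(A_i)_+\le e^\epsilon\E(A_i')_++2\delta D\sqrt d,\qquad \E(A_i)_-\ge e^{-\epsilon}\E(A_i')_--2\delta D\sqrt d .
\]
Therefore $\E A_i\le\sinh(\epsilon)\E\|X\|+4\delta D\sqrt d$. Since $\sinh\epsilon\le2\epsilon$, the first claim follows.

If $\delta=0$, group privacy shows that the posterior of $p$ given $X$ has density at most $e^{j\epsilon}$ with respect to the prior. For $a=X/\|X\|$ and $\lambda>0$, Jensen's inequality then gives $\exp(\lambda\E[\ip pa\mid X])\le e^{j\epsilon+\lambda^2/2}$. Optimizing over $\lambda$ proves the second claim. \qed

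\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}

Write $Q_t,\Lambda_t$ for the matrices in Step 1 of round $t$. We omit the index when it is clear.

\paragraph{Privacy.} The restart rule ensures $\|\hat y_t\|_Q\le10$. For $v=(x,a)\in\R^d\times\R$,
\[
\|P_tv\|_\Lambda=\|v-a\hat y_t\|_Q\le\|v\|_Q+10|a|\le11\|v\|_Q .
\]
Thus
\begin{equation}\label{eq:P}
\|\Lambda^{1/2}P_tQ^{-1/2}\|\le11,\qquad P_tQ^{-1}P_t^\top\succeq\Lambda^{-1}.
\end{equation}
The second inequality follows by restricting $\max_v\ip h{P_tv}^2/\|v\|_Q^2$ to vectors with $a=0$. Gaussian integration by parts and Bessel's inequality give, for every $y$,
\begin{equation}\label{eq:bessel}
\big\|\rho\Lambda^{-1/2}\nabla^2F_t(y)\Lambda^{-1/2}\big\|_F=\big\|\E[\Lambda^{-1/2}\nabla f_t(y+\rho\Lambda^{-1/2}\zeta)\zeta^\top]\big\|_F\le1 .
\end{equation}
So $\|Q^{-1/2}T_tQ^{-1/2}\|_F\le121$ for $Q=Q_t$, and hence for every $Q\succeq Q_t$.

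Given its predecessors, a curvature register has isotropic noise of variance $\sigma^2$ in the coordinates $Q^{-1/2}\widehat TQ^{-1/2}$. Here $Q$ is the matrix at the time the register is closed, or the current matrix if it is open. A record enters $\ell$ registers of each kind and $\|g_t\|\le1$. Lemma \ref{lem:reg} therefore applies with sensitivity $243\sqrt\ell$.

\paragraph{The gain from curvature.} Fix $u\in\K$, and define
\[
\tau_t=\rho^2\tr(\Lambda_t^{-1}H_t),\qquad \pi_t=\|T_t\hat u\|_{Q_t^{-1}} .
\]

\begin{lemma}\label{lem:gain}
$f_t(y_t)-f_t(u)\le\ip{g_t}{y_t-u}-\pi_t/(22\sqrt\ell)+2\tau_t+11/n^2$.
\end{lemma}

\begin{proof}
Put $h=u-y_t$, $Z=\rho\Lambda^{-1/2}\zeta$ and $G=\nabla f_t(y_t+Z)$. The variable $D=f_t(y_t)-f_t(y_t+Z)+\ip GZ$ is nonnegative. By Jensen's inequality and integration by parts, $\E D\le\E\ip GZ=\tau_t$. Convexity gives
\[
f_t(u)-f_t(y_t)+D\ge\ip Gh .
\]
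For a unit vector $a$, let $\chi$ be $\ip a\zeta/(2\sqrt\ell)$ clipped to $[-1,1]$. Clipping changes this variable by at most $e^{-2\ell}\le n^{-2}$ in $L^1$. Multiply the last display by $1+\chi$, which lies in $[0,2]$ and has mean one, and take expectations:
\[
f_t(u)-f_t(y_t)+2\tau_t\ge\ip{g_t}h+\frac\rho{2\sqrt\ell}\,a^\top\Lambda^{-1/2}H_th-\frac{\|h\|}{n^2}.
\]
Maximize over $a$. Since $P_t\hat u=h$, \eqref{eq:P} gives $\pi_t\le11\rho\|\Lambda^{-1/2}H_th\|$. Also $\|h\|\le11$.
\end{proof}

\paragraph{The noise.} For each possible starting round of a phase, draw in advance an independent array of noises for its gradient counter. Within a phase, number the rounds from $1$ and define $z_1=y_1$ and $z_{t+1}=z_t-\eta\Lambda^{-1}g_t$.

The registers that appear in noisy totals have blocks $I=(r-2^j,r]$ with $r/2^j$ odd. Call $I$ \emph{used} if the phase reaches round $r$. Its noise $\xi_I$ is present in the decisions during $I^+=(r,r+2^j]$, so that
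\[
y_t=z_t-\eta\Lambda^{-1}\Xi_t,\qquad \Xi_t=\sum_{I:\,t\in I^+}\xi_I .
\]
Whether $I$ is used does not depend on $\xi_I$, and neither do $\Lambda$ and $z_{r+1}$.

For a used $I$, continue this recursion through $I^+$ with $\Lambda$ frozen, ignoring updates and restarts and using zero losses after time $n$. Let $D_I(\xi_I)=z_{r+2^j+1}-z_{r+1}$ in this continuation, with all other noises fixed. Put $\widetilde H_t=\Lambda^{-1/2}H_t\Lambda^{-1/2}$, $J_{r+1}=I_d$ and $J_{t+1}=(I_d-\eta\widetilde H_t)J_t$. By \eqref{eq:bessel} and $\eta\le\rho$, we have $\|J_t\|\le1$. The chain rule gives $\partial y_t/\partial\xi_I=-\eta\Lambda^{-1/2}J_t\Lambda^{-1/2}$ for $t\in I^+$, and hence
\[
\nabla D_I=\eta^2\sum_{t\in I^+}\Lambda^{-1/2}\widetilde H_tJ_t\Lambda^{-1/2}=\eta\Lambda^{-1/2}(I_d-J_{r+2^j+1})\Lambda^{-1/2}.
\]
Therefore $D_I$ is $2\eta$-Lipschitz. Since $\ell\sigma^2\eta^2\le\rho^2$ by \eqref{eq:param}, along the continuation we also have
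\begin{equation}\label{eq:div}
\sigma^2\dv D_I\le\sigma^2\eta^2\sum_{t\in I^+}\tr\widetilde H_t\le\frac1\ell\sum_{t\in I^+}\tau_t .
\end{equation}
Let $\Psi_I$ be the projection of $D_I$ onto the ball of radius $30$, and set
\[
X_I=\ip{\xi_I}{\Psi_I(\xi_I)}-\sigma^2\dv\Psi_I(\xi_I),
\]
with $X_I=0$ if $I$ is not used. Gaussian integration by parts gives $\E X_I=0$. Moreover $(\E X_I^2)^{1/2}\le30\sigma\sqrt d+2\eta\sigma^2d\le R$. Over all starting rounds, at most $n^2$ registers can be used.

Put $\omega=C\sigma\sqrt{d\ell}$, and let $\mathcal G$ be the event on which the following hold.
\begin{itemize}
\item Each curvature register satisfies $\|\sigma W\|\le\omega$ when it is closed.
\item Each used $I$ satisfies $\|\xi_I\|\le\omega$, and $|\ip{\xi_I}v|\le C\sigma\sqrt\ell\|v\|$ for both $v=\Psi_I(0)$ and $v=u-z_{r+1}$.
\end{itemize}
These two vectors do not depend on $\xi_I$. Gaussian tail bounds and a union bound give $\mathbb P(\mathcal G^c)\le n^{-4}$. By \eqref{eq:param}, we may assume $\eta(1+2\ell\omega)\le1$ and $2\ell\omega\le\theta$.

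\begin{lemma}\label{lem:metric}
On $\mathcal G$, each epoch has $O(d\ell)$ updates, its final matrix satisfies $\|\hat u\|_Q\le3+(2\ell/\theta)\sum_t\pi_t$, and $\sum_t\tau_t\le R$. The sums run over the epoch.
\end{lemma}

\begin{proof}
Consider a curvature register with block $I$, and put $A=Q^{-1/2}\widehat TQ^{-1/2}$. If it causes an update, then for every $v\in\R^{d+1}$,
\[
\|v\|_\Delta=\|\Pi Q^{1/2}v\|\le\frac{\|AQ^{1/2}v\|}\theta\le\frac1\theta\Big(\sum_{t\in I}\|T_tv\|_{Q_t^{-1}}+\omega\|v\|_Q\Big).
\]
Each round belongs to $\ell$ blocks. After $k$ updates, Minkowski's inequality therefore gives
\[
\|v\|_Q\le\|v\|+\frac\ell\theta\sum_t\|T_tv\|_{Q_t^{-1}}+\frac{\omega\sqrt k}\theta\|v\|_Q .
\]
Let $M=\lceil2(d+1)\log_2(202n^2)\rceil$. By \eqref{eq:param}, $\omega\sqrt{M+1}\le\theta/2$. So for $k\le M+1$,
\begin{equation}\label{eq:Qbound}
\|v\|_Q\le2\|v\|+\frac{2\ell}\theta\sum_t\|T_tv\|_{Q_t^{-1}} .
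\end{equation}
Smoothness gives $\|T_t\|\le100n$, so \eqref{eq:Qbound} implies $\|Q\|\le(202n^2)^2$. Each update at least doubles $\det Q$, so update $M+1$ cannot occur. Taking $v=\hat u$ in \eqref{eq:Qbound} proves the second claim.

Next, set $\lambda_j=\theta+2(j+1)\omega\le2\theta$. We show by induction that $\sum_{t\in I}T_t\preceq\lambda_jQ$ once a register of length $2^j$ has been processed. Just before it is processed, this sum is at most $2\lambda_{j-1}Q$. For $j=0$ this follows from $T_t\preceq121Q$, and otherwise from the claim for the two halves of $I$. The eigenvalues of $A$ are thus at most $2\lambda_{j-1}+\omega$, and at most $\theta$ on the kernel of $\Pi$. Hence $A+\omega I_{d+1}\preceq\lambda_j(I_{d+1}+\Pi)$, which completes the induction.

The rounds of the epoch before $t$ split into at most $\ell$ processed blocks. Therefore
\[
V_t:=I_{d+1}+\frac1{\theta\ell}\sum_{i\le t}T_i\preceq4Q_t .
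\]
By \eqref{eq:P} and concavity of $\log\det$,
\[
\tau_t\le\rho\tr(Q_t^{-1}T_t)\le4\rho\theta\ell\tr\big(V_t^{-1}(V_t-V_{t-1})\big)\le4\rho\theta\ell\log\frac{\det V_t}{\det V_{t-1}} .
\]
Summing gives $\sum_t\tau_t\le C\rho\theta d\ell^2\le R$, by the choice of $C_1$.
\end{proof}

Define the potential
\[
\Phi=\frac R2\big(\|\hat u\|_Q^2-\|y-u\|_\Lambda^2\big)=R\Big(\hat u^\top Q\hat y-\frac12\|\hat y\|_Q^2\Big).
\]

\begin{lemma}\label{lem:phase}
An update does not decrease $\Phi$. On $\mathcal G$, a phase of $k$ rounds satisfies
\[
\sum_t\ip{g_t}{y_t-u}\le\Phi_{\rm end}-\Phi_{\rm start}+\frac{\eta k}2+\sum_t\tau_t+\sum_IX_I+C\sigma\ell^{3/2},
\]
where $\Phi_{\rm end}$ is taken after its last Step 2 and the sums run over the phase.
\end{lemma}

\begin{proof}
The function $\varphi(x)=\|x-y\|_\Lambda^2+\|\hat x\|_\Delta^2$ is a nonnegative quadratic. Its matrix is the new $\Lambda'$ and its minimizer is the new $y'$. Thus $\|u-y'\|_{\Lambda'}^2\le\varphi(u)$, which is the first claim.

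Call a used $I$ \emph{finished} if $I^+\subseteq[1,k]$. The other used registers are the at most $\ell$ with $k+1\in I^+$. Expand $\|z_{t+1}-u\|_\Lambda^2$ and sum over $t$. Substituting $y_t=z_t-\eta\Lambda^{-1}\Xi_t$ for $t\le k+1$ gives the identity
\begin{align*}
\sum_t\ip{g_t}{y_t-u}={}&\Phi_{\rm end}-\Phi_{\rm start}+\frac\eta2\sum_t\|g_t\|_{\Lambda^{-1}}^2+\frac\eta2\|\Xi_{k+1}\|_{\Lambda^{-1}}^2\\
&+\sum_{I\text{ finished}}\ip{\xi_I}{D_I(\xi_I)}+\sum_{I\text{ unfinished}}\ip{\xi_I}{u-z_{r+1}} .
\end{align*}
On $\mathcal G$ we have $\|z_t\|\le11$ for $t\le k+1$. For a finished $I$, the continuation is the actual run and $\|D_I(\xi_I)\|\le22$. So $\Psi_I=D_I$ near $\xi_I$. By \eqref{eq:div}, the finished registers contribute at most $\sum_{I\text{ finished}}X_I+\sum_t\tau_t$.

For an unfinished $I$, we have $|\ip{\xi_I}{u-z_{r+1}}|\le C\sigma\sqrt\ell$ and
\[
|X_I|\le|\ip{\xi_I}{\Psi_I(0)}|+2\eta\omega^2+2\eta\sigma^2d\le C\sigma\sqrt\ell .
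\]
We may thus include these $X_I$ in the sum at a cost of $C\sigma\ell^{3/2}$. Finally, $\eta\|\Xi_{k+1}\|^2\le\eta\ell^2\omega^2\le C\sigma$.
\end{proof}

\paragraph{Summing over epochs.} Work on $\mathcal G$, and let $\beta$ be the final value of $\|\hat y\|_Q$ in an epoch. Step 2 changes this norm by at most $\eta(1+2\ell\omega)\le1$. After an update, in the notation of the last proof,
\[
\|\hat y'\|_{Q+\Delta}^2\le2\|\hat y\|_Q^2+2\varphi(y')\le2\|\hat y\|_Q^2+2\varphi(y)\le400 .
\]
Hence $\beta\le20$. The potential starts the epoch at $R/2$. By Lemma \ref{lem:metric} and the choice of $\theta$, it ends at most at
\[
R\Big(\beta\|\hat u\|_Q-\frac{\beta^2}2\Big)\le R\Big(3\beta-\frac{\beta^2}2\Big)+\frac1{22\sqrt\ell}\sum_t\pi_t .
\]
The last term cancels against the gain in Lemma \ref{lem:gain}. The terms $C\sigma\ell^{3/2}$ from the $O(d\ell)$ phases add up to at most $R$. Combining Lemmas \ref{lem:gain}--\ref{lem:phase}, an epoch of $k$ rounds satisfies
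\[
\sum_t\big(f_t(y_t)-f_t(u)\big)\le R\Big(3\beta-\frac{\beta^2}2+4\Big)+k\Big(\frac\eta2+\frac{11}{n^2}\Big)+\sum_IX_I .
\]
Every epoch except possibly the last has $\beta>10$, which makes the first term negative. For the last epoch that term is at most $9R$. Since $R\ge\sqrt n$, the total regret on $\mathcal G$ is at most $CR+\sum_IX_I$.

Outside $\mathcal G$ the regret is at most $11n$. Since the $X_I$ are centered,
\[
\E\Big[\mathbf 1_{\mathcal G}\sum_IX_I\Big]=-\E\Big[\mathbf 1_{\mathcal G^c}\sum_IX_I\Big]\le\mathbb P(\mathcal G^c)^{1/2}\,n^2R\le R .
\]
The expected regret is therefore $O(R)$, and \eqref{eq:param} gives the stated bound. \qed

\end{document}
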